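# Shared Linear Quadratic Regulation with an Adaptive Operator: A Complex Riccati Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shared linear quadratic regulator (sLQR) of Abu-Khalaf, Karaman and Rus learns the optimal correction to a fixed human policy. A human who adapts in return turns this problem into a general-sum differential game. We study that game for stabilizable linear plants of any order. The two agents observe the state, drive the same input and have positive definite state weights. Their effort weights are multiples of one matrix, as is automatic for a single input.

We prove a dichotomy. Suppose the agents agree on the relative price of their two efforts. Then, however much their state weights conflict, their coupled Riccati equations reduce to one Riccati equation with a complex state weight. There is exactly one stationary linear feedback Nash equilibrium. From every initial state, its total cost is within a sharp, plant-independent factor of the cooperative optimum. Value iteration at equal rates converges to it globally. Best replies, policy iteration and value iteration at unequal rates converge locally.

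If the agents disagree on that price by any amount, there is a game in which existence or uniqueness fails and adaptation drives the gains to infinity. The reduction also applies to nonlinear plants with input noise and bounded state costs on a finite horizon, where it gives uniqueness and a sharp sufficient condition for existence.

## I. Introduction

We ask what happens when a human operator and an autonomy system share an actuator and each keeps optimizing against the other. One would like them to settle on a predictable division of the work. The danger is a tug of war, in which each raises its gain to undo the other.

In [1], the autonomy system adds a corrective input to that of the operator. It minimizes a quadratic cost that charges for both inputs, and it learns the solution from trajectory data. The operator's gain is held fixed during learning, and the system relearns when that gain changes. The analysis does not cover changes that are themselves reactions to the assistance.

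In [2], experiments show that people do react to adaptive machines, and that the outcomes are game-theoretic equilibria. In [3] and [4], shared control is modeled as a linear quadratic differential game and designed through its coupled Riccati equations. These equations go back to [5]. Unlike a single Riccati equation, they may have several stabilizing solutions, and natural learning rules need not find any of them.

In this paper, we determine exactly which proportional effort weights remove these difficulties for all plants. The condition is that the operator use the sLQR effort term, up to a positive factor. The state weights of the two agents may be unrelated. Under this condition the two value matrices are real coordinates of one complex matrix, which solves the takeover equation of [1] with a complex state weight. To our knowledge, the reduction and the dichotomy are new.

Section II formulates the problems, and Section III describes the adaptation rules and earlier results. Section IV proves the dichotomy and treats nonlinear plants. Section V gives a controller that reaches the equilibrium without knowing the operator's state weight. Section VI solves a car-following problem, and Section VII concludes.

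### A. Notation

The agents are indexed by $j\in\{a,h\}$, for autonomy and human, and $j'$ is the other agent. The letter $i$ is the imaginary unit. We write $Z^\top$ for the transpose and $Z^*$ for the conjugate transpose. Real and imaginary parts are entrywise. A complex matrix is *symmetric* if $Z=Z^\top$, in which case $\operatorname{Re}Z=(Z+Z^*)/2$.

## II. Problem Formulation

Consider the plant and costs
$$\dot x=Ax+B(u_a+u_h),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
$$
\begin{aligned}
J_a&=\int_0^\infty\big(x^\top Q_ax+u_a^\top Ru_a+\mu\,u_h^\top Ru_h\big)\,dt,\\
J_h&=\int_0^\infty\big(x^\top Q_hx+u_h^\top Ru_h+\nu\,u_a^\top Ru_a\big)\,dt,
\end{aligned}\tag{2}
$$
where $\mu,\nu\ge0$. The first cost is that of [1] with $M=\mu R$. The second has been scaled so that the operator's own effort has weight $R$. Unlike in [1], the operator observes the whole state.

For given $\mu,\nu$, a *game* is a stabilizable pair $(A,B)$ together with $Q_a,Q_h,R\succ0$. Replacing $B$ by $BR^{-1/2}$, we take $R=I$ except in Section VI. Put
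$$S=BB^\top,\qquad Q=Q_a+Q_h,\qquad \gamma_a=\mu,\qquad\gamma_h=\nu .$$
The two effort terms in (2) are proportional exactly when $\mu\nu=1$. We then say that the agents *agree on effort*.

If $u_{j'}=-K_{j'}x$, agent $j$ faces an ordinary regulator problem. Its unique *best reply* is $u_j=-K_jx$ with $K_j=B^\top P_j$, where $P_j\succ0$ is the stabilizing solution of
$$(A-BK_{j'})^\top P_j+P_j(A-BK_{j'})-P_jSP_j+Q_j+\gamma_jK_{j'}^\top K_{j'}=0.\tag{3}$$
For $j=a$, this is the minimum intervention equation of [1].

An *equilibrium* is a pair of constant gains, each of which is the best reply to the other. With $A_c=A-S(P_a+P_h)$, define
$$\mathcal R_j(P_a,P_h)=A_c^\top P_j+P_jA_c+Q_j+P_jSP_j+\gamma_jP_{j'}SP_{j'}.\tag{4}$$
A positive definite solution of $\mathcal R_a=\mathcal R_h=0$ makes $A_c$ Hurwitz, by Lyapunov's theorem. Such solutions therefore correspond one-to-one to equilibria, and $J_j=x_0^\top P_jx_0$. Let $J^\circ$ be the minimum of $J_a+J_h$ over both inputs.

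**Problem 1.** *Solvability:* Find the weights $(\mu,\nu)$ for which every game has exactly one equilibrium. Compute that equilibrium and compare its cost with $J^\circ$.

**Problem 2.** *Co-adaptation:* Find the weights $(\mu,\nu)$ for which, in every game, the agents can reach equilibrium by adapting with knowledge of their own costs only.

## III. Co-adaptation: Gaps in Previous Results

### A. Adaptation Rules

We consider three standard rules. In each, an agent uses its own cost and the current gain of the other agent.

1. *Best replies.* The agents take turns solving (3). This describes an sLQR and an operator who each finish learning before the other changes.
2. *Policy iteration.* Both agents evaluate the current closed loop and improve their gains simultaneously [6], [7]:
$$A_c^\top P_j^++P_j^+A_c+Q_j+P_jSP_j+\gamma_jP_{j'}SP_{j'}=0.$$
3. *Value iteration.* Each agent follows its Bellman residual at a rate $\alpha_j>0$:
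$$\dot P_j=\alpha_j\mathcal R_j(P_a,P_h).\tag{5}$$

For one agent, (5) is the learning rule of [8]. With equal rates, it also describes two agents whose common planning horizon grows.

### B. Known Guarantees

**Remark 1.** The existence conditions of [9] involve norm restrictions on the data. Scalar games are well understood and can have several equilibria [10], [11]. Their loss relative to cooperation, called the price of anarchy, is studied in [12]. Theorem 1 gives existence, uniqueness and the sharp loss in every dimension, with no smallness assumption.

**Remark 2.** Alternating optimization of one common cost is analyzed in [13]. With different costs, the limit of (5) can depend on its initial value [10], and policy gradient can fail even locally in discrete-time games [14]. See [15] for a recent discussion of the lack of general guarantees. Theorems 2 and 3 identify the weights in (2) for which guarantees hold across all games.

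## IV. Co-adaptation: New Solvability Analysis

### A. Agreement on Effort

Assume $\mu\nu=1$, and put
$$c_a=1+i\sqrt\nu,\qquad c_h=1-i\sqrt\mu .$$
Direct calculation gives
$$\operatorname{Re}(\bar c_ac_h)=0,\quad c_j+\gamma_{j'}c_{j'}=|c_j|^2,\quad c_j-\gamma_{j'}c_{j'}=c_j^2,\quad c_ac_h=c_a+c_h.\tag{6}$$
In particular, $c_a,c_h$ form an orthogonal basis of $\mathbb C$ over $\mathbb R$. Define
$$W=c_aP_a+c_hP_h=X+iY,\qquad \tilde Q=c_aQ_a+c_hQ_h.$$
Then $X=P_a+P_h$, $\operatorname{Re}\tilde Q=Q$, and
$$P_a=\frac{\sqrt\mu\,X+Y}{\sqrt\mu+\sqrt\nu},\qquad P_h=\frac{\sqrt\nu\,X-Y}{\sqrt\mu+\sqrt\nu}.\tag{7}$$

**Lemma 1.** *Let $\mu\nu=1$. For all real symmetric $P_a,P_h$,*
$$c_a\mathcal R_a+c_h\mathcal R_h=A^\top W+WA-WSW+\tilde Q.$$

*Proof.* Since $Y=\sqrt\nu P_a-\sqrt\mu P_h$, we have $XSX+YSY=\sum_j|c_j|^2P_jSP_j$. By (4) and (6),
$$c_a\mathcal R_a+c_h\mathcal R_h=A_c^\top W+WA_c+\tilde Q+XSX+YSY.\tag{8}$$
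Substitute $A_c=A-SX$. The quadratic terms become
$$-XSX+YSY-i(XSY+YSX)=-WSW.\qquad\blacksquare$$

The coupled equations are thus equivalent to
$$A^\top W+WA-WSW+\tilde Q=0.\tag{9}$$
Call a solution *stabilizing* if $\tilde A=A-SW$ is Hurwitz.

Equation (9) is not Hermitian, but the invariant subspace method [16] still applies. The positivity argument is familiar from the theory of complex quadratic Hamiltonians [17]. We include it for completeness.

**Lemma 2.** *Let $(A,B)$ be stabilizable, and let $\tilde Q$ be symmetric with real part $Q\succ0$. Then (9) has exactly one symmetric stabilizing solution. A symmetric solution is stabilizing if and only if $\operatorname{Re}W\succ0$.*

*Proof.* A symmetric solution satisfies $\tilde A^*W+W\tilde A=-\tilde Q-W^*SW$. Taking Hermitian parts gives
$$\tilde A^*X+X\tilde A=-Q-W^*SW\prec0.\tag{10}$$
Lyapunov's theorem yields the last assertion.

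Two symmetric stabilizing solutions satisfy
$$\tilde A_1^\top(W_1-W_2)+(W_1-W_2)\tilde A_2=0,$$
so they coincide. This step uses no sign condition on $\tilde Q$.

For existence, let
$$H=\begin{bmatrix}A&-S\\-\tilde Q&-A^\top\end{bmatrix}.$$
Along any complex solution $(x,p)$ of the linear system with matrix $H$,
$$\tfrac{d}{dt}\operatorname{Re}(x^*p)=-x^*Qx-p^*Sp.\tag{11}$$
An eigenvector for an eigenvalue $i\omega$ must therefore have $x=0$, $B^\top p=0$ and $A^\top p=-i\omega p$. Stabilizability excludes this. Since $H$ is similar to $-H^\top$, its stable subspace has dimension $n$.

Suppose a solution in this subspace has $x(0)=0$. Integrating (11) gives $x\equiv0$ and $B^\top p\equiv0$. Hence $p(t)=e^{-A^\top t}p(0)$ decays inside the unobservable subspace of $(A^\top,B^\top)$. On that subspace $A^\top$ is Hurwitz, so $p(0)=0$.

The stable subspace is therefore a graph $p=Wx$. Its invariance gives (9), with $\tilde A$ Hurwitz. For two solutions in it, $x_1^\top p_2-p_1^\top x_2$ is constant and tends to zero. Thus $W=W^\top$. $\blacksquare$

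**Theorem 1.** *Let $\mu\nu=1$. In every game the following hold.*

*A. There is exactly one equilibrium. It is given by (7), where $W$ is the symmetric stabilizing solution of (9).*

*B. From every initial state, the equilibrium satisfies*
$$J_a+J_h\le\Big(1+\frac{\sqrt\mu+\sqrt\nu}{2}\Big)J^\circ.\tag{12}$$
*For each $\mu$, no smaller constant is valid for all games.*

For equally priced efforts, the factor is $2$.

*Proof.* A. An equilibrium gives a symmetric solution of (9) with $X=P_a+P_h\succ0$. By Lemma 2, there is at most one.

Conversely, take the stabilizing solution and define $P_a,P_h$ by (7). Lemma 1 gives $\mathcal R_a=\mathcal R_h=0$. The real part of (8) is
$$A_c^\top X+XA_c+Q+XSX+YSY=0.\tag{13}$$
Since $X\succ0$, the real closed loop $A_c$ is Hurwitz. Then $\mathcal R_j=0$ implies $P_j\succ0$.

B. Put $\lambda_j=|c_j|^{-2}$. By (6), $\lambda_ac_a+\lambda_hc_h=1$, and hence $\lambda_a+\lambda_h=1$. The effort term of $J_a+J_h$ is
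$$|u_a|^2/\lambda_a+|u_h|^2/\lambda_h\ \ge\ |u|^2,\qquad u=u_a+u_h,$$
with equality when $u_j=\lambda_ju$. So $J^\circ$ is the optimal cost of a single regulator with weights $(Q,I)$.

For square-integrable complex trajectories $\xi=(x,u)$ and $\eta=(y,v)$ of the plant, define
$$\langle\xi,\eta\rangle_j=\int_0^\infty(x^*Q_jy+\lambda_ju^*v)\,dt .$$
Fix $y=e^{\tilde At}x_0$ and $v=-B^\top Wy$. For any $\xi$ starting at $x_0$, equation (9) gives $\frac d{dt}(x^*Wy)=-x^*\tilde Qy-u^*v$. Therefore
$$c_aJ_a+c_hJ_h=x_0^\top Wx_0=c_a\langle\xi,\eta\rangle_a+c_h\langle\xi,\eta\rangle_h.\tag{14}$$
The choice $\xi=\eta$ shows that $J_j=\|\eta\|_j^2$.

Next let $\xi$ be optimal for the single regulator, so that $\|\xi\|_a^2+\|\xi\|_h^2=J^\circ$. Orthogonality of $c_a,c_h$ and the Cauchy–Schwarz inequality turn (14) into
$$\sum_jJ_j^2/\lambda_j\le J^\circ\sum_jJ_j/\lambda_j .$$
Since $\sum_j1/\lambda_j=(\sqrt\mu+\sqrt\nu)^2$, completing squares and applying Cauchy–Schwarz again gives
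$$(J_a+J_h-J^\circ)^2\le\sum_j\frac{(J_j-J^\circ/2)^2}{\lambda_j}\le\frac{(\sqrt\mu+\sqrt\nu)^2}{4}(J^\circ)^2.$$
This proves (12).

For sharpness, take $A=\operatorname{diag}(0,-\varepsilon)$, $B=(1,0)^\top$, $x_0=(0,1)^\top$, and
$$x^\top Q_ax=\frac{(x_1-x_2)^2}{\theta}+\varepsilon x_2^2,\qquad x^\top Q_hx=\frac{x_1^2}{1-\theta}+\varepsilon x_2^2,$$
with $0<\theta<1$. Equation (9) gives
$$W_{11}^2=\tilde Q_{11},\qquad 2\varepsilon W_{22}=\tilde Q_{22}-\frac{\tilde Q_{12}^2}{(\varepsilon+W_{11})^2}.$$
As $\varepsilon\to0$, we get $2\varepsilon W_{22}\to(\theta/c_a+(1-\theta)/c_h)^{-1}$. The same calculation with $Q$ in place of $\tilde Q$ gives $2\varepsilon J^\circ\to1$. Taking real parts,
$$\frac{J_a+J_h}{J^\circ}\longrightarrow\frac{\mu\theta+1-\theta}{\mu\theta^2+(1-\theta)^2}.$$
At $\theta=1/(1+\sqrt\mu)$, this is the constant in (12). $\blacksquare$

**Theorem 2.** *Let $\mu\nu=1$. In every game the following hold.*

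*A. Value iteration with $\alpha_a=\alpha_h$, started from any $P_a,P_h\succeq0$, exists for all time and converges exponentially to the equilibrium.*

*B. The equilibrium is locally exponentially stable under best replies, under policy iteration, and under value iteration with any positive rates.*

*Proof.* Symbols without a time argument refer to the equilibrium.

A. Rescale time so that both rates are one. By Lemma 1, the derivative of $W(t)$ is the left side of (9) evaluated at $W(t)$. Put
$$\begin{bmatrix}U(t)\\V(t)\end{bmatrix}=e^{-Ht}\begin{bmatrix}I\\W(0)\end{bmatrix}.$$
For $z\ne0$, consider $\operatorname{Re}\,(U(t)z)^*V(t)z$. It is nonnegative at $t=0$. By (11), it is nondecreasing and has positive derivative at $t=0$. Hence $U(t)$ is always invertible, and $(U(t)z,V(t)z)$ does not tend to zero. Differentiation shows that $W(t)=V(t)U(t)^{-1}$, so the solution is global.

Write
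$$\begin{bmatrix}I\\W(0)\end{bmatrix}=\begin{bmatrix}I\\W\end{bmatrix}C+Z,$$
with the columns of $Z$ in the antistable subspace of $H$. If $Cz=0$, then $(U(t)z,V(t)z)\to0$, which forces $z=0$. So $C$ is invertible, and
$$\begin{bmatrix}U(t)\\V(t)\end{bmatrix}C^{-1}e^{\tilde At}=\begin{bmatrix}I\\W\end{bmatrix}+e^{-Ht}ZC^{-1}e^{\tilde At}.$$
The last term decays exponentially, and therefore so does $W(t)-W$.

B. On symmetric matrices, define
$$\mathcal LE=A_c^\top E+EA_c,\qquad\mathcal DE=YSE+ESY,\qquad\mathcal T=\mathcal L^{-1}\mathcal D.$$
We have $P_a-\mu P_h=\sqrt\mu\,Y$ and $P_h-\nu P_a=-\sqrt\nu\,Y$. The derivatives of (4) in the direction $(E_a,E_h)$ are thus
$$\delta\mathcal R_a=\mathcal LE_a-\sqrt\mu\,\mathcal DE_h,\qquad\delta\mathcal R_h=\mathcal LE_h+\sqrt\nu\,\mathcal DE_a.$$
One round of best replies has Jacobian $-\mathcal T^2$. Policy iteration has Jacobian
$$(E_a,E_h)\mapsto(\sqrt\mu\,\mathcal TE_h,\,-\sqrt\nu\,\mathcal TE_a),$$
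whose square is $-\mathcal T^2$ on each component. For these two rules it suffices to show that $\mathcal T$ has spectral radius less than one.

Suppose $E=c\,\mathcal TE$ for a complex symmetric $E$ and a complex number $|c|\le1$. With $F=A_c-cSY$, this reads $F^\top E+EF=0$. By (13),
$$F^*X+XF=-Q-(X+cY)^*S(X+cY)-(1-|c|^2)YSY\prec0.$$
So $F$ is Hurwitz and $E=0$, as required.

For value iteration, choose real coordinates in which $X=I$, and use the inner product $\langle E,E'\rangle=\operatorname{Re}\operatorname{tr}(E^*E')$. Then $\tilde A+\tilde A^*\prec0$ by (10). Put $E=c_aE_a+c_hE_h$. Along the linearization of (5), Lemma 1 and the orthogonality of $c_a,c_h$ give
$$\frac d{dt}\sum_j\frac{|c_j|^2}{2\alpha_j}\|E_j\|^2=\sum_j|c_j|^2\langle E_j,\delta\mathcal R_j\rangle=\langle E,\tilde A^\top E+E\tilde A\rangle.$$
The last expression is negative definite. $\blacksquare$

### B. Disagreement on Effort

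We now show that no other weights work for all games.

**Theorem 3.** *Let $\mu,\nu\ge0$ with $\mu\nu\ne1$, and put $\rho=(1+\mu)^{-1/2}+(1+\nu)^{-1/2}$.*

*A. If $\rho\le1$, the scalar game $A=0$, $B=Q_a=Q_h=1$ has no equilibrium. From nonnegative initial values, the gains are unbounded under best replies and under value iteration.*

*B. If $\rho>1$, there is a single-input game with the following properties.*

1. *The set of equilibria is unbounded, and so is their total cost from one fixed initial state.*
2. *Arbitrarily close to one of the equilibria, there are initial values from which best replies produce exponentially growing gains. The same is true of value iteration with equal rates.*

*Proof.* A. The best reply of agent $j$ to a gain $k\ge0$ is
$$\sqrt{(1+\gamma_j)k^2+1}-k>\big(\sqrt{1+\gamma_j}-1\big)k.$$
The condition $\rho\le1$ is equivalent to $(\sqrt{1+\mu}-1)(\sqrt{1+\nu}-1)\ge1$. A round of replies therefore strictly increases every nonnegative gain. The round map is continuous and has no nonnegative fixed point, so its iterates tend to infinity.

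For (5), the closed nonnegative quadrant is forward invariant and contains no rest point. A periodic orbit would enclose a rest point. By the Poincaré–Bendixson theorem, no orbit in the quadrant is bounded.

B. We construct an equilibrium at which the exchange of replies resonates at a complex frequency. We then add stable modes at and near that frequency.

*Step 1: A resonant point.* For $z=(z_a,z_h)\in\mathbb C^2$, define
$$e_j(z)=2\operatorname{Re}z_j-|z_j|^2-\gamma_j|z_{j'}|^2,\qquad\Pi(z)=(z_a-\mu z_h)(z_h-\nu z_a).$$
The set $\Omega=\{e_a>0,\ e_h>0\}$ is open, bounded, convex and invariant under conjugation. We claim that it contains a nonreal point with $\Pi=1$.

Put $w=1-z_a-z_h$ and $\Delta=(1-z_a)(1-z_h)-\mu\nu z_az_h$. Expansion gives
$$1-\Pi=\Delta\bar w+(1-z_h+\nu z_a)e_a+(1-z_a+\mu z_h)e_h.\tag{15}$$
On the plane $w=0$,
$$e_a=1-(1+\mu)|1-z_a|^2,\qquad e_h=1-(1+\nu)|z_a|^2.$$
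Since $\rho>1$, the circles $e_a=0$ and $e_h=0$ meet transversally at a nonreal point. Near that point, $(w,e_a,e_h)$ are smooth real coordinates on $\mathbb C^2$.

At the point itself, $\Delta=(1-\mu\nu)z_az_h\ne0$. The derivative of (15) with respect to $w$ is thus the invertible map $w\mapsto\Delta\bar w$. The implicit function theorem solves $\Pi=1$ for all small $e_a,e_h$. Taking both positive proves the claim.

*Step 2: Transfer functions.* Write the point just found as $p+iv$, with $p,v\in\mathbb R^2$ and $v\ne0$. The set
$$D=\{\zeta\in\mathbb C:p+\zeta v\in\Omega\}$$
is a bounded convex domain. It is symmetric about the real axis and contains $0$ and $i$. Its Riemann map from the unit disc, normalized to fix $0$ with positive derivative, has real Taylor coefficients.

Shrink the disc slightly and truncate the series. By Rouché's theorem, we obtain a real polynomial $g$ that maps the closed unit disc into $D$ and takes the value $i$ in the open disc. Put
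$$\phi(s)=p+g\Big(\frac{s-1}{s+1}\Big)v,\qquad f(s)=\frac{\beta}{s+\beta}\,\phi(s),\qquad\beta>0.$$
Then
$$e_j(f(i\omega))=\frac{\beta^2}{\beta^2+\omega^2}\Big(e_j(\phi(i\omega))+\frac{2\omega}{\beta}\operatorname{Im}\phi_j(i\omega)\Big).$$
Here $e_j(\phi(i\omega))$ has a positive lower bound, and $\omega\operatorname{Im}\phi_j(i\omega)$ is bounded. For large $\beta$, there is therefore a $\delta>0$ with
$$e_j(f(i\omega))\ge\frac{\delta}{1+\omega^2}\qquad(\omega\in\mathbb R).\tag{16}$$

The function $\Pi\circ\phi$ equals one at a nonreal point of the open right half-plane. It is not constant, because the two linear factors of $\Pi$ are independent and $v\neq0$. For large $\beta$, Rouché's theorem gives a nonreal $s_1$ with
$$\operatorname{Re}s_1>0,\qquad\Pi(f(s_1))=1.$$

*Step 3: A game.* We follow Kalman's inverse optimality argument [18]. Realize $f_j(s)=k_jr(s)$, where $r(s)=(sI-A_c)^{-1}b$, the real pair $(A_c,b)$ is controllable of order $n$, and the eigenvalues of $A_c$ lie in $\{-1,-\beta\}$.

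By (16), the function $e_j(f(i\omega))-\varepsilon|r(i\omega)|^2$ is nonnegative for small $\varepsilon>0$. Multiplied by $|\det(i\omega I-A_c)|^2$, it is an even polynomial of degree at most $2n-2$. By spectral factorization, the function equals $|d_jr(i\omega)|^2$ for a real row $d_j$.

Set $Q_j=\varepsilon I+d_j^\top d_j$, and let $P_j\succ0$ solve
$$A_c^\top P_j+P_jA_c+Q_j+k_j^\top k_j+\gamma_jk_{j'}^\top k_{j'}=0.$$
Multiplying by $r(i\omega)^*$ on the left and $r(i\omega)$ on the right gives
$$\operatorname{Re}\,b^\top P_jr(i\omega)=\operatorname{Re}f_j(i\omega).$$
A stable, strictly proper rational function is determined by its real part on the axis. Controllability then gives $b^\top P_j=k_j$. So $(k_a,k_h)$ is an equilibrium for $A=A_c+b(k_a+k_h)$ and $B=b$.

*Step 4: Additional modes.* By the open mapping theorem, choose a nonreal $s_2$ near $s_1$ with $\operatorname{Re}s_2>0$ and $|\Pi(f(s_2))|>1$. Choose also $s_3=s_1-\lambda\neq s_2$, with $0<\lambda<\operatorname{Re}s_1$.

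Let $G$ be a real $6\times6$ matrix with eigenvalues $-s_l$ and $-\bar s_l$, for $l=1,2,3$, and let $g_l$ be an eigenvector for $-s_l$. Enlarge the game to
$$\operatorname{diag}(A,G),\qquad\begin{bmatrix}b\\0\end{bmatrix},\qquad\operatorname{diag}(Q_j,I).$$
It is still stabilizable.

Consider value matrices with upper left block $P_j$ and upper right block $N_j$. Their gains are $(k_j,\ell_j)$, where $\ell_j=b^\top N_j$. Both adaptation rules preserve the upper left blocks. The upper right block of $\mathcal R_j$ is
$$A_c^\top N_j+N_jG-(k_j-\gamma_jk_{j'})^\top\ell_{j'}.\tag{17}$$
A best reply sets (17) to zero, which gives
$$\ell_jg_l=-\big(f_j(s_l)-\gamma_jf_{j'}(s_l)\big)\,\ell_{j'}g_l.$$
One round thus multiplies $\ell_hg_l$ by $\Pi(f(s_l))$. The three complex numbers $\ell_hg_l$ are free coordinates for the real row $\ell_h$.

Every $\ell_h$ with $\ell_hg_2=\ell_hg_3=0$ gives an equilibrium. These gains are unbounded, so the traces of the positive definite value matrices are unbounded. The total cost is then unbounded for some coordinate vector $x_0$. This proves property 1.

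An arbitrarily small $\ell_h$ with $\ell_hg_2\ne0$ grows exponentially under best replies.

Under value iteration with unit rates, $\dot N_j$ equals (17). Put $\chi_h=1$ and $\chi_a=-(f_a(s_1)-\mu f_h(s_1))$. Because $\Pi(f(s_1))=1$, a solution is given by $N_jg_1=N_jg_2=0$ and
$$N_j(t)g_3=-e^{\lambda t}(s_1I-A_c^\top)^{-1}(k_j-\gamma_jk_{j'})^\top\chi_{j'}.$$
It has $\ell_h(t)g_3=e^{\lambda t}$. Small multiples of this solution complete the proof of property 2. $\blacksquare$

Theorems 1–3 answer both problems of Section II.

**Corollary 1.** *For $\mu,\nu\ge0$, the following are equivalent.*

1. *The agents agree on effort: $\mu\nu=1$.*
2. *Every game has exactly one equilibrium.*
3. *In every game, value iteration with equal rates converges from every positive semidefinite initial pair.*
4. *Every game has an equilibrium, and all its equilibria are locally stable under best replies.*
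5. *Every game has an equilibrium, and $(J_a+J_h)/J^\circ$ is bounded over all games, equilibria and nonzero initial states.*

**Remark 3.** The modes added in Step 4 are stable and uncontrollable, like the lead vehicle in [1]. Local instability also occurs for controllable plants. At the equilibrium $\ell_a=\ell_h=0$, keep the closed-loop and value matrices fixed, and perturb the input vector slightly to obtain controllability. Redefine the plant matrix and state weights through (4). The weights remain positive definite, and the unstable eigenvalues of both linearized rules persist.

### C. Nonlinear Plants

The reduction depends only on the effort terms, so it also applies to nonlinear plants.

Let $y$ be the coordinate process on $C([0,t_f];\mathbb R^m)$. Let $y/\sigma$ be a standard Brownian motion under $\mathbb P$, with augmented filtration $\mathcal F_t$. A *strategy* is a progressively measurable process $u$ for which $\mathbb E[\int_\tau^{t_f}|u|^2dt\mid\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau$. This is the usual bounded mean oscillation (BMO) class.

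By Girsanov's theorem, a pair of strategies defines an equivalent law $\mathbb P^u$ under which
$$dy=(u_a+u_h)\,dt+\sigma\,dw,$$
with $w$ a Brownian motion. The BMO class is the same under $\mathbb P^u$ and $\mathbb P$ [19]. Any plant $dx=a(x)dt+b(x)dy$ with Lipschitz coefficients is then driven by the two inputs plus input noise.

The state costs are arbitrary bounded $\mathcal F_{t_f}$-measurable variables $\Xi_a,\Xi_h$, and
$$J_j=\mathbb E^u\Big[\Xi_j+\int_0^{t_f}\big(|u_j|^2+\gamma_j|u_{j'}|^2\big)dt\Big].$$
Here an equilibrium is a pair of strategies from which neither agent gains by deviating.

**Theorem 4.** *Let $\mu\nu=1$ and $\sigma>0$, and put*
$$\psi_t=\mathbb E\Big[\exp\Big(-\frac{c_a\Xi_a+c_h\Xi_h}{2\sigma^2}\Big)\Bigm|\mathcal F_t\Big].$$
*Up to null sets there is at most one equilibrium, and it is determined by*
$$d\psi=\sigma^{-2}\psi\,(c_au_a+c_hu_h)^\top dy.\tag{18}$$
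*It exists if $\sqrt\nu\,\Xi_a-\sqrt\mu\,\Xi_h$ takes values in an interval of length less than $2\pi\sigma^2$. It can fail to exist when the length equals $2\pi\sigma^2$.*

*Proof.* We first show that a pair is an equilibrium exactly when there are bounded adapted processes $V_j$ with $V_j(t_f)=\Xi_j$ and
$$dV_j=-2u_j^\top dy+\big(|u_j|^2+2u_a^\top u_h-\gamma_j|u_{j'}|^2\big)dt.\tag{19}$$
Suppose (19) holds and agent $j$ switches to $v$. Its cost becomes $V_j(0)$ plus the expectation of $\int|v-u_j|^2dt$ under the new law. So the pair is an equilibrium.

Conversely, let $V_j$ be the cost-to-go at an equilibrium, which is bounded. Martingale representation gives
$$dV_j=-\big(|u_j|^2+\gamma_j|u_{j'}|^2\big)dt-2\sigma v^\top dw.$$
The increments of the martingale part from any stopping time to $t_f$ have bounded conditional first moments. For continuous martingales this is equivalent to BMO [19], so $v$ is a strategy. Switching to $v$ lowers the cost by the expectation of $\int|v-u_j|^2dt$. Hence $v=u_j$, which gives (19).

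Put $U=c_au_a+c_hu_h$ and $V=c_aV_a+c_hV_h$. By (6), the two equations (19) are equivalent to
$$dV=-2U^\top dy+U^\top U\,dt.$$
By Itô's formula, this says that $\exp(-V/(2\sigma^2))$ solves (18). It is a bounded local martingale under $\mathbb P$, so it equals $\psi$. This proves uniqueness, and shows that existence requires $\psi_0\ne0$.

Under the interval condition, $\psi_{t_f}$ lies in a compact convex subset of an open half-plane whose boundary passes through zero. So does every $\psi_t$. A single branch of the logarithm then gives a bounded process $V=-2\sigma^2\log\psi$ with the required terminal value. The bounded martingale $\psi$ is BMO and bounded away from zero. Hence (18) defines strategies, and they satisfy (19).

Finally, let $\Xi_a+\Xi_h$ be constant, and let $\sqrt\nu\,\Xi_a-\sqrt\mu\,\Xi_h=\pm\pi\sigma^2$, each with probability one half under $\mathbb P$. Then $\psi_0=0$, so no equilibrium exists. $\blacksquare$

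**Remark 4.** For one agent, the real logarithmic transformation underlies path integral control [20]. Zeros of its complex version cause the singularities of the complex Burgers equation [21]. Nonexistence for other systems of quadratic backward equations was shown in [22].

## V. Shared Regulator with an Adaptive Operator

We return to the linear plant. Corollary 1 gives a rule for the design parameter $M$ of the sLQR: if $\nu>0$, choose $M=R/\nu$. If $\nu=0$, no multiple of $R$ gives these guarantees for all games, although a particular game may behave well.

Theorem 2 guarantees only local convergence of best replies. The autonomy system can obtain global convergence by making fuller use of one reply. As is familiar from inverse optimal control [18], a reply need not determine $Q_h$. The remaining ambiguity does not affect the equilibrium gains.

**Algorithm 1** (Reaching the equilibrium in two replies)

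1. Apply any gain $K_a$ and record the operator's best reply $K_h$.
2. Choose any real symmetric $\hat P$ with $B^\top\hat P=K_h$.
3. With $A_0=A-B(K_a+K_h)$, set
$$\hat Q_h=-A_0^\top\hat P-\hat PA_0-K_h^\top K_h-\nu K_a^\top K_a.$$
4. Find the symmetric stabilizing solution $\hat W$ of (9), with $\hat Q_h$ in place of $Q_h$.
5. Compute $P_a$ from $\hat W$ by (7), and apply $u_a=-B^\top P_ax$.

**Corollary 2.** *Let $\mu\nu=1$, and suppose the operator plays exact best replies. In every game and for every initial gain, Algorithm 1 is well defined without knowledge of $Q_h$. After the operator's second reply, the agents are at the equilibrium.*

*Proof.* Let $P^0$ be the operator's true value matrix in step 1. It shows that step 2 is feasible. The difference $E=\hat P-P^0$ satisfies $B^\top E=0$, so
$$\hat Q_h=Q_h-A^\top E-EA.$$
Consequently $W+c_hE$ solves the equation in step 4, and $A-S(W+c_hE)=\tilde A$ is Hurwitz. Uniqueness of the stabilizing solution needs no sign condition, so $\hat W=W+c_hE$. Its coordinate along $c_a$ is the equilibrium matrix $P_a$. $\blacksquare$

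Step 4 is one invariant subspace computation of order $2n$. With $B$ known, the matrix $A$ can be obtained from exact trajectory data of the kind used in [1]. For each recorded window and each symmetric $P$,
$$\big[x^\top Px\big]_t^{t+\tau}-2\int_t^{t+\tau}x^\top PB(u_a+u_h)\,ds=\int_t^{t+\tau}x^\top(A^\top P+PA)x\,ds.$$
If the window integrals of $xx^\top$ span the symmetric matrices, these equations determine $A^\top P+PA$ for every symmetric $P$, and hence $A$.

## VI. Car-following Example

We use the error dynamics of [1],
$$\dot x_1=-x_1,\qquad\dot x_2=x_1-x_3,\qquad\dot x_3=-x_3+u_a+u_h.$$
The states are the errors in the leader's speed, the spacing and the follower's speed.

Let $\mu\nu=1$ and let the state weights be diagonal. Write $\tilde Q/R=\operatorname{diag}(q_1,q_2,q_3)$ and $\kappa=c_aK_a+c_hK_h$. Solving (9) entry by entry, with $S=BB^\top/R$, gives
$$\kappa_2=-\sqrt{q_2},\qquad\kappa_3=\sqrt{1+q_3+2\sqrt{q_2}}-1,\qquad\kappa_1=\frac{\kappa_2(2+\kappa_3)}{2+\kappa_3-\kappa_2}.$$
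Principal square roots give the stabilizing solution for real weights. They continue to do so as the imaginary parts are increased from zero, because $H$ never has an imaginary eigenvalue. The equilibrium is thus available in closed form for all positive diagonal state weights.

The parameters of [1] are $Q_a=5I$, $R=10$ and $M=1$. Hence $\mu=0.1$, and agreement on effort means $\nu=10$. An operator with $Q_h=50I$ would have the same objective as the autonomy system, up to scale.

Take instead $Q_h=\operatorname{diag}(50,5,50)$, describing an operator who cares ten times less about spacing. Then $q_2\approx1+1.423i$ and $q_3=5.5$, and the unique equilibrium is
$$K_a\approx(-0.191,\,-0.281,\,0.239),\qquad K_h\approx(-0.747,\,-0.889,\,1.742).$$
The autonomy system supplies about $24\%$ of the spacing gain, compared with $1/11$ when the objectives coincide.

## VII. Conclusion

For two fully informed agents with the costs (2), agreement on effort is necessary and sufficient for every game to have a unique equilibrium that is stable under adaptation. The agents need not agree on the state weights.

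We have proved global convergence for value iteration at equal rates and for Algorithm 1. For unmodified best replies, policy iteration and unequal rates, we have proved only local convergence, and their global behavior remains open. Operators restricted to output feedback, effort weights that are not multiples of one matrix, and games with more than two agents are not covered.
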